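# Query lower bounds for the assignment and minimum mean cycle problems

Claude

*Autonomous unpublished manuscript*

The scaling algorithms of Orlin and Ahuja solve the assignment and minimum mean cycle problems in $O(\sqrt n\,m\log(nC))$ time, where $C$ bounds the integer costs. They need to see the costs only through requests for a best arc under the current prices. We prove lower bounds on the number of such requests. The network is complete, each answer includes the exact cost of the arc, and all other computation is free.

If each request is a *bid* by one person, a deterministic assignment algorithm needs $\Omega(n\min\{n,\log C/\log\log C\})$ bids, and a randomized one needs $\Omega(n\min\{\log n,\sqrt{\log C}\})$. For real costs, the deterministic bound $\Omega(n^2)$ holds even if persons report arbitrary semialgebraic functions of their costs.

If a request may range over the whole network, a deterministic algorithm needs $\Omega(n\min\{n,\sqrt{\log C}\})$ requests for assignment, minimum mean cycle or negative cycle detection. In this model, for sufficiently large $C$, the deterministic complexity of the assignment problem is exactly $n(n+1)/2$, and the successive shortest path algorithm attains it.

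*Key words:* Assignment problem, auction algorithm, minimum mean cycle, scaling, demand queries, lower bounds.

## 1. Introduction

An instance of the *assignment problem* has $n$ persons, $n$ jobs and a cost $c_{ij}$ for each person $i$ and job $j$. We seek a one-to-one assignment of least total cost. An instance of the *minimum mean cycle problem* is a directed network on $n$ nodes, and we seek a directed cycle whose average arc cost is least. All our networks are complete and have no loops. Unless stated otherwise, costs are integers, in $[0,C]$ for the assignment problem and in $[-C,C]$ for cycle problems. Asymptotic bounds assume that $n$ and $C$ exceed an absolute constant.

Orlin and Ahuja (1992) solve both problems in $O(\sqrt n\,m\log(nC))$ time on networks with $m$ arcs. They combine the auction algorithm of Bertsekas (1988) with successive shortest paths and apply cost scaling. Their bound is attractive when $C$ is polynomial in $n$. For very large $C$ they point instead to the successive shortest path algorithm and to the $O(nm)$ algorithm of Karp (1978).

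All of these methods can be run without reading the costs directly. They repeatedly ask for an arc that is best under the current potentials, and they compute only with the arcs so obtained. We call such a request a *search*. A search confined to the arcs of one person is a *bid*. Bids include the demand queries of auction theory, and searches include the pricing step of column generation. We ask whether a better method of this kind could use nearly linearly many requests regardless of $C$. For deterministic methods the answer is no.

Much faster algorithms are now known when the costs can be read freely; see Chen et al. (2022) and Bringmann et al. (2023). The number of requests is a separate question. Nisan (2021) showed that $O(n^{3/2})$ demand queries suffice for unweighted matching, and asked for either a better algorithm or a superlinear lower bound. Blikstad et al. (2022) used cutting planes to solve matching problems with polynomially bounded costs after finding $O(n\log n)$ violated arcs. Cheng et al. (2026) detect negative cycles in the same way with $O(n\log(nC))$ violated arcs.

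We know of no published superlinear lower bound on the number of fully adaptive bids or searches. The bounds of Nisan (2021) and Mehra et al. (2026) restrict the number of rounds. The $\Omega(n\log n)$ bound of Blikstad et al. (2022) counts one-bit answers. Arguments from the size of a certificate, as in Nisan and Segal (2006), give only linear bounds here, because $2n$ bids verify an assignment and its prices. Le Bodic et al. (2018) give worst-case examples for a particular scaling scheme, and Atalig et al. (2024) treat shortest path algorithms built from relaxation steps. For general separation oracles, a dependence on precision is known to be necessary (Nemirovski and Yudin, 1983; Dadush et al., 2022). Such an oracle can supply arbitrarily many constraints, whereas a network has only one for each arc.

Section 3 treats the assignment problem. Every deterministic algorithm needs $\Omega(n\min\{n,\log C/\log\log C\})$ bids (Theorem 1). Thus an auction in which each person bids at most once per bidding cycle needs $\Omega(\min\{n,\log C/\log\log C\})$ cycles, whatever deterministic rule sets its prices. Randomized algorithms need $\Omega(n\min\{\log n,\sqrt{\log C}\})$ bids, which is superlinear already for $C=n$ (Theorem 2). For real costs, a deterministic protocol needs $\Omega(n^2)$ real numbers even if each is an arbitrary semialgebraic function of one person's costs (Theorem 3). For sufficiently large $C$, the successive shortest path algorithm has exactly the least worst-case number of searches among deterministic algorithms (Theorem 4).

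Section 4 treats minimum mean cycles and negative cycles. Its bounds also apply to the assignment problem. Deterministic algorithms need $\Omega(n\min\{n,\sqrt{\log C}\})$ searches (Theorem 5). If the oracle may return any violated arc instead of a best one, they need $\Omega(n\min\{n,\log C/\log n\})$ calls when $C\ge n^5$ (Theorem 6). For negative cycle detection this is within a factor $O(\log n)$ of optimal.

These results count requests. They are not bounds on running time when the costs are stored in memory, and they do not address the factor $\sqrt n$.

## 2. Searches, bids and consistent costs

A *search* specifies a nondecreasing function $f_e:\mathbb R\to\mathbb R\cup\{+\infty\}$ for each arc $e$, and an ordering of the arcs. The answer is the first arc minimizing $f_e(c_e)$, together with $c_e$. If the minimum is $+\infty$, the answer is "none". A *bid* by person $i$ is a search in which $f_e\equiv+\infty$ for every arc $e$ not leaving $i$. An algorithm may choose each request as an arbitrary function of the earlier answers.

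Given node potentials $\pi$, write $\bar c_{ij}=c_{ij}-\pi(i)+\pi(j)$ for the *reduced cost*. Each of the following is a single bid:

- reading one cost;
- finding a person's best job at given prices;
- finding the first arc of negative reduced cost in a person's arc list.

Selecting the next node in Dijkstra's algorithm is a single search, even if the lengths are rounded reduced costs. Hence both parts of a scaling phase of Orlin and Ahuja fit the model.

Several of our proofs use an adversary that keeps a tentative cost vector and answers according to it. It may revise this vector as follows.

**Lemma 1.** *Raising the costs of arcs that have not been returned changes none of the earlier answers.*

**Proof.** In each earlier search, the value of the returned arc is unchanged and no other value decreases. Infinite values remain infinite. □

The adversary calls an arc *frozen* once it has settled its cost, and *live* until then. Every returned arc is frozen immediately.

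Our first three bounds use instances of a special form. Put $h=\lfloor n/2\rfloor$. Jobs $1,\dots,h$ are *main* jobs, and every arc into any other job has cost $0$. An arc into a main job is *cheap* if no arc into that job costs less.

**Lemma 2.** *If every main job has at least $h$ cheap arcs, then an assignment is optimum if and only if all its arcs into main jobs are cheap.*

**Proof.** We can greedily give the main jobs to distinct persons along cheap arcs, and complete the assignment at no cost. The result pays the least possible amount for each job, so every optimum assignment does too. □

## 3. The assignment problem

### 3.1. Deterministic bidding

The adversary keeps a *level* $a_j$ and a *step* $\delta_j$ for each main job. A bidder finds all its live arcs one step above their levels. When one of these arcs is returned, the adversary shrinks the step so much that the level can never reach that arc. The same happens to the arcs into that job from other recent bidders. To keep this loss small, the adversary raises all levels after every $k$ bids.

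Let $n\ge4$, and let $D$ be an integer with $1\le D\le n/4$. Put $k=\lfloor n/(4D)\rfloor$ and $q=4D^2+1$. A *phase* consists of $k$ consecutive bids.

```
procedure answer-bids;
begin
  set all costs to 0, and make exactly the arcs into main jobs live;
  a_j := 0 and δ_j := q^D for each main job j;
  for each bid, made by person i, do
  begin
    c_ij := a_j + δ_j for every live arc (i,j);
    answer the bid according to c;
    if a live arc (i,j) is returned then
    begin
      freeze all live arcs into j of cost a_j + δ_j; call them discarded;
      δ_j := δ_j / q;
      if δ_j = 1 then freeze all remaining arcs into j;
    end;
    if this bid ends a phase then
      for each job j that has live arcs do
        a_j := a_j + δ_j, and give its live arcs cost a_j;
  end;
end;
```

**Lemma 3.** *Suppose that fewer than $hD$ bids are made. Then the current costs agree with all answers, and each main job has at most $n/4$ discarded arcs. Every discarded arc into $j$ costs more than the current value of $a_j+\delta_j$. No cost, and no value $a_j+\delta_j$, exceeds $4D^2q^D$.*

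**Proof.** By induction, a live arc into $j$ costs either $a_j$ or $a_j+\delta_j$. The second case occurs only if its person has bid in the current phase. So the procedure only raises costs of live arcs, and it freezes every returned arc. Lemma 1 gives the first assertion.

Each division of $\delta_j$ accompanies the discarding of at most $k$ arcs. There are at most $D$ divisions for each job, and $Dk\le n/4$.

Since $k\ge n/(8D)$, fewer than $hD/k\le4D^2$ phases are completed. Suppose an arc into $j$ is discarded when the level is $a$ and the step is $\delta$. Its cost is $a+\delta$, and all later steps for $j$ are at most $\delta/q$. Hence at every later time
$$a_j+\delta_j\le a+4D^2\delta/q<a+\delta .$$
The same count, starting from level $0$ and step $q^D$, gives the last assertion. □

**Theorem 1.** *Let $n\ge4$, let $D$ be an integer with $1\le D\le n/4$, and let $C\ge(4D^2+1)^{D+1}$. Every deterministic algorithm that solves the assignment problem by bids makes at least $\lfloor n/2\rfloor D$ bids on some instance. In particular, it needs*
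$$\Omega\big(n\min\{n,\ \log C/\log\log C\}\big)$$
*bids.*

**Proof.** Suppose the algorithm stops after fewer than $hD$ bids against *answer-bids*, and outputs $M$. Some main job $j^*$ has had its step divided fewer than $D$ times. All its undiscarded arcs are therefore live.

Raise every live arc $(i,j)$ to $a_j+\delta_j$. The undiscarded arcs into any one main job now have equal costs. By Lemma 3 they are exactly its cheap arcs, and there are at least $3n/4\ge h+1$ of them. Since $M$ must be optimum, Lemma 2 shows that its arc into $j^*$ is cheap, and hence live.

Raise the cost of this arc by $1$. The answers do not change, and all costs are at most $4D^2q^D+1\le C$. The arc is no longer cheap, while every main job still has at least $h$ cheap arcs. By Lemma 2, $M$ is not optimum, a contradiction. The asymptotic bound follows by taking the largest permitted $D$. □

### 3.2. Randomized bidding

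Against a randomized algorithm the instance must be fixed in advance. We give each arc a random *depth*, which says how many leading digits it shares with the least possible cost for its job. We then show that a bid can rarely favor the deeper of the unseen arcs. The comparison with a modified oracle used below is a familiar device in lower bounds for convex optimization; see Nemirovski (1994).

**Lemma 4.** *Let $s$ be a sufficiently large even integer, and put $h=s/2$, $L=\lfloor\frac12\log_2s\rfloor$, $q=s^3$ and $Q=\lfloor hL/20\rfloor$. There is a distribution on instances with $s$ persons and integer costs in $[0,q^L)$ on which every deterministic algorithm making at most $Q$ bids succeeds with probability at most $1/4$.*

**Proof.** For each main job $j$, choose digits $d_{j1},\dots,d_{jL}$ uniformly from $\{0,\dots,q-2\}$, and put
$$X_j(l)=\sum_{r\le l}d_{jr}\,q^{L-r}.$$
Give each arc into a main job a depth in $\{1,\dots,L\}$, which is at least $l$ with probability $2^{1-l}$. All these choices are independent. An arc into $j$ of depth $l$ has cost $X_j(l)+q^{L-l}$. This cost strictly decreases with $l$, and every arc of depth at least $l$ has its cost in $(X_j(l),\,X_j(l)+q^{L-l}]$.

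During a run, let $\lambda_j$ be the largest depth of an arc into $j$ returned so far, with $\lambda_j=0$ initially. Call an arc into $j$ *hidden* if its depth exceeds $\lambda_j$. The *modified oracle* selects its arc as if each hidden arc into $j$ had cost $X_j(\lambda_j+1)$. It then reports the true cost of the selected arc.

We first show that the two oracles almost always give the same run. The pretended costs never exceed the true ones. So at the first disagreement the modified oracle selects a hidden arc $(i,j)$. Moreover, with $l=\lambda_j+1$, it selects this arc at cost $X_j(l)$ but would not select it at cost $X_j(l)+q^{L-l}$. Call this event a *failure at $(j,l)$*.

Fix $j$, $l$ and all random choices except $d_{jl}$. Whether $\lambda_j$ ever equals $l-1$ in the modified run does not depend on $d_{jl}$. If it never does, there is no failure at $(j,l)$. Otherwise, consider an auxiliary run that follows the modified oracle until $\lambda_j=l-1$, and afterwards treats the hidden arcs into $j$ as absent. This run does not depend on $d_{jl}$. If a failure at $(j,l)$ occurs, the two runs agree until the failing bid has been posed.

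A bid involves only one arc into $j$. The costs at which this arc would be selected form a downward closed set. Thus each of the at most $Q$ bids in the auxiliary run produces a failure for at most one value of $d_{jl}$. Summing over $j$ and $l$, the oracles disagree with probability at most $hLQ/(q-1)=o(1)$.

Next we analyse the modified run. Condition on all digits, on the answers so far, and on the set of non-hidden arcs and their depths. This information determines which arc is selected next. The depths of the hidden arcs remain independent, each conditioned only on exceeding its $\lambda_j$. Therefore one bid increases $\sum_j\lambda_j$ by at most $2$ in expectation.

By Markov's inequality, the run ends with $\sum_j\lambda_j<hL/2$ with probability at least $4/5$. In that event at least $h/4$ main jobs have $\lambda_j\le L-2$, since $L\ge3$. For each such job, the output arc has depth $L$ with conditional probability at most $1/2$, independently of the others. Hence all output arcs into main jobs have depth $L$ with probability at most $1/5+2^{-h/4}$.

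Finally, greedy selection assigns all main jobs along arcs of depth $L$, except with probability at most $h(1-2^{1-L})^{s/2}=o(1)$. When it does, every optimum assignment uses only such arcs into main jobs. The success probability is therefore at most $1/5+o(1)$. □

**Theorem 2.** *Suppose a randomized algorithm using bids finds an optimum assignment with probability at least $2/3$ on every instance. On some instance, its expected number of bids is*
$$\Omega\big(n\min\{\log n,\ \sqrt{\log C}\}\big).$$

**Proof.** In the notation of Lemma 4, take the largest even $s\le n$ with $sq^L\le C$. Then $\log s=\Omega(\min\{\log n,\sqrt{\log C}\})$.

Form $\lfloor n/s\rfloor$ disjoint blocks of persons and jobs, each an independent instance from Lemma 4. Any remaining persons and jobs form a block with zero costs. Arcs between blocks cost $sq^L$. An assignment using $t\ge1$ such arcs disturbs at most $t$ blocks, and each of these can be assigned internally for less than $sq^L$. Thus an optimum assignment stays within the blocks and is optimum in each.

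Suppose the expected number of bids is at most $\lfloor n/s\rfloor Q/3$. Then the persons of some random block make at most $Q/3$ bids in expectation. Each of these can be simulated by one bid within that block, since the outside costs are known. Simulate the other blocks internally, and stop if this block requires more than $Q$ bids. The block is solved with probability at least $2/3-1/3$. Fixing the best coin tosses and the best choice of the other blocks contradicts Lemma 4. Since $\lfloor n/s\rfloor Q=\Omega(n\log s)$, the theorem follows. □

### 3.3. Arbitrary messages

We now allow real costs and a much richer form of auction. At each step, a *protocol* uses the earlier messages to choose a person $i$ and a semialgebraic function $\varphi:\mathbb R^n\to\mathbb R$. The person announces the *message* $\varphi(c_{i1},\dots,c_{in})$. This covers every number computed by a bounded number of arithmetic operations and comparisons. One message per person suffices to verify a proposed assignment and prices.

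Counting real messages through the dimension of their level sets goes back to Abelson (1980). We combine this idea with the discarding argument of Section 3.1. We use the fact that a semialgebraic function on an open semialgebraic set is continuously differentiable on a dense open subset (van den Dries, 1998, Chapter 7).

**Theorem 3.** *Let $n\ge4$. Every deterministic protocol that finds an optimum assignment for all real costs sends at least $n(n-2)/4$ messages on some instance.*

**Proof.** Put $h=\lfloor n/2\rfloor$ and $D=n-h-1$, so that $hD\ge n(n-2)/4$. The adversary discards at most one arc per message. A main job is *open* until $D$ of its arcs have been discarded. It is then *closed* and given a fixed value $v_j$.

Let $J$ be the set of open jobs, and let $J_i$ consist of those $j\in J$ for which $(i,j)$ is not discarded. For $v\in\mathbb R^J$, let $v^i$ be its projection to $\mathbb R^{J_i}$. The adversary maintains a nonempty open set $V\subseteq\mathbb R^J$. For each person $i$ it also maintains an open semialgebraic set $U_i\subseteq\mathbb R^{J_i}$ containing the projection of $V$, and a continuous semialgebraic map $g_i:U_i\to\mathbb R^n$. These satisfy:

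(a) For every $x\in U_i$, the costs $g_i(x)$ agree with all messages of person $i$.

(b) The $j$th entry of $g_i(x)$ is $x_j$ if $j\in J_i$. It is $v_j$ if $j$ is closed and $(i,j)$ is not discarded. It is $0$ if $j>h$.

(c) If $v\in V$ and $(i,j)$ is discarded, then $g_i(v^i)_j>v_j$.

Initially $V=U_i=(0,1)^h$, and (b) defines $g_i$.

Suppose person $i$ is asked for $\varphi$, and put $\psi=\varphi\circ g_i$. The projection of $V$ contains an open box $W$ on which $\psi$ is continuously differentiable. If $\psi$ is constant on $W$, announce that constant, replace $U_i$ by $W$, and restrict $V$ accordingly. This includes the case $J_i=\emptyset$.

Otherwise choose $u\in V$ and $j\in J_i$ such that $u^i\in W$ and $\partial\psi/\partial x_j\ne0$ at $u^i$. Announce $\psi(u^i)$. By the implicit function theorem, the corresponding level set near $u^i$ is a graph $x_j=\gamma(x')$. Here $x'$ lists the other coordinates, and $\gamma$ is continuous and semialgebraic on an open box.

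Discard $(i,j)$, take this box as the new $U_i$, and substitute $x_j=\gamma(x')$ in $g_i$. Restrict $V$ to the points near $u$ that satisfy $v_j<\gamma(v^i)$, where $v^i$ now denotes the new projection. This set is open. It is nonempty because it contains the point obtained by slightly decreasing $u_j$. The earlier inequalities in (c) hold at $u$, and so hold near $u$ by continuity. Thus (a)–(c) are preserved.

If $j$ now has $D$ discarded arcs, fix $v_j$ to be the $j$th coordinate of some point of $V$. Restrict $V$, and all sets and maps that have a coordinate $j$, to this value. Again (a)–(c) are preserved.

Suppose the protocol outputs $M$ after fewer than $hD$ messages. Some job $j^*$ is still open. Choose $v\in V$ and give each person $i$ the costs $g_i(v^i)$. By (b) and (c), the cheap arcs are exactly the undiscarded ones, and each main job has at least $h+1$ of them. By Lemma 2, the arc $(i,j^*)$ of $M$ is undiscarded.

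Slightly increase the coordinate $j^*$ in the argument of $g_i$, leaving the other persons' costs unchanged. By (a) the messages do not change. By continuity each discarded arc still costs more than its $v_j$. Hence $(i,j^*)$ ceases to be cheap and all other cheap arcs remain cheap. Lemma 2 shows that $M$ is not optimum. □

### 3.4. The exact number of searches

The preceding instances rely on each request being confined to one person. We now remove this restriction. Put $N=n(n+1)/2$. The following upper bound is the usual successive shortest path algorithm, with its searches counted.

**Lemma 5.** *The assignment problem with arbitrary real costs can be solved with $N$ searches.*

**Proof.** Suppose persons $1,\dots,k-1$ are assigned, all arcs leaving them have nonnegative reduced cost, and the assigned arcs have reduced cost $0$. Give person $k$ the label $w(k)=0$.

Search for the arc $(i,j)$ from a labeled person to an unlabeled job that minimizes $w(i)+\bar c_{ij}$. Give $j$ this value as its label. If $j$ is assigned, give its person the same label and repeat. Since only $k-1$ jobs are assigned, we reach an unassigned job within $k$ searches. Let $w^*$ be its label.

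This is Dijkstra's algorithm, with negative lengths possible only on arcs leaving the source. Adding $w^*-w(v)$ to the potential of each labeled node $v$, and augmenting along the path found, restores the hypothesis for $k$ persons. After stage $n$ the assignment is optimum by complementary slackness. The number of searches is at most $1+2+\dots+n$. □

For the lower bound, the adversary keeps a nonempty family of *candidate* assignments of equal cost. It answers up to $N-1$ searches as follows, with $\delta_t=(n+1)^{N-1-t}$.

```
procedure keep-candidates;
begin
  make every arc live with cost 0, and every assignment a candidate;
  for the t-th search do
  begin
    answer according to c, and freeze the returned arc e, if any;
    if e lies in some but not all candidates then
    begin
      delete the candidates that contain e;
      add δ_t to the cost of each live arc sharing no node with e;
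    end;
  end;
end;
```

**Lemma 6.** *After each search, every frozen arc lies in all candidates or in none, and the candidates are exactly the optimum assignments.*

**Proof.** The first assertion follows directly from the deletion rule. Suppose search $t$ returns $e=(i,j)$ and causes a deletion. Just before this search, all candidates have the same number $r$ of live arcs. By induction they also have the same cost.

A candidate containing $e$ gains $(r-1)\delta_t$. A candidate avoiding $e$ has one arc at $i$ and a different arc at $j$. Both are live, since a frozen one would also belong to a candidate containing $e$. This candidate therefore gains $(r-2)\delta_t$.

So the surviving candidates have equal costs, and the newly deleted ones cost $\delta_t$ more. Costs never decrease, and all later gains of a candidate total at most $n\sum_{u>t}\delta_u<\delta_t$. A deleted assignment therefore never becomes optimum again. □

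The final count uses an exchange argument familiar from unique perfect matchings. Mande et al. (2025) obtain a similar exact bound for learning a hidden matching from single-edge queries.

**Theorem 4.** *Let $n\ge2$ and $C\ge(n+1)^{n(n+1)/2}$. The least worst-case number of searches used by a deterministic algorithm for the assignment problem is exactly $n(n+1)/2$.*

**Proof.** Lemma 5 gives the upper bound. Suppose an algorithm outputs $M$ after at most $N-1$ searches against *keep-candidates*. By Lemmas 1 and 6, $M$ is a candidate.

Every assignment currently costs at most $n\sum_t\delta_t<(n+1)^{N-1}$. If an arc of $M$ were live, raising it to $(n+1)^{N-1}$ would make $M$ worse than any assignment avoiding that arc. Hence all $n$ arcs of $M$ have been returned. By Lemma 6, $M$ is the only candidate.

For each pair of persons, exchange their jobs in $M$. The resulting assignment was deleted because it contained some returned arc. That arc is not in $M$, so it is one of the two arcs introduced by the exchange. Different pairs introduce different arcs. Thus at least $n+\binom n2=N$ arcs were returned, a contradiction. □

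## 4. The minimum mean cycle problem

We treat this problem together with negative cycle detection. The bounds carry over to the assignment problem by the node splitting used by Orlin and Ahuja. Each node $i$ becomes a person $i$ and a job $i'$. The arc $(i,j')$ has cost $c_{ij}$, and the arc $(i,i')$ has cost $0$. Assignments then correspond to collections of disjoint cycles of the same total cost.

The arcs $(i,i')$ have known costs, so one request in the directed network simulates one request in the assignment instance. Adding a constant makes all costs nonnegative and at most doubles $C$.

Call a sequence of answers *undecided* if there are integer potentials, two distinct pairs of nodes $P_1,P_2$, and integer cost vectors $c^0,c^1,c^2$ with these properties:

- all three vectors agree with the answers;
- under $c^0$, every arc has positive reduced cost;
- for $r=1,2$, the vector $c^r$ differs from $c^0$ only on the two arcs joining $P_r$, which have reduced cost $-1$.

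**Lemma 7.** *An algorithm that stops with undecided answers errs on some input, whether its task is negative cycle detection, the minimum mean cycle problem, or the assignment problem obtained by node splitting.*

**Proof.** Potentials do not change the cost of a cycle. Every cycle is positive under $c^0$, while $c^1$ has a negative cycle. Consequently, the assignment consisting of all arcs $(i,i')$ is the unique optimum under $c^0$ and is not optimum under $c^1$.

Under $c^r$, the two-arc cycle on $P_r$ has mean $-1$. Every other cycle has a larger mean, since it contains an arc of positive reduced cost and none below $-1$. So $c^1$ and $c^2$ have no minimum mean cycle in common. □

### 4.1. Searches

The adversary itself uses scaling. It keeps the reduced costs of live arcs slightly negative. When a live arc is returned, it moves the potentials at the ends until that arc has positive reduced cost. A node moves at most once in each phase, and only arcs joining two moved nodes are lost. A phase of $k$ searches thus uses a constant number of bits of precision and freezes $O(k^2)$ arcs.

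```
procedure answer-searches(P, k);
begin
  π := 0, and make every arc live;
  for p := 1 to P do
  begin
    ε := 6^(P-p), and unmark all nodes;
    set the cost of each live arc so that its reduced cost is -3ε;
    for each of the next k searches do
    begin
      answer according to c;
      if a live arc (i,j) is returned then
      begin
        if i is unmarked then mark i and π(i) := π(i) - 2ε;
        if j is unmarked then mark j and π(j) := π(j) + 2ε;
        set the cost of each live arc with u unmarked ends
          so that its reduced cost is (1 - 2u)ε;
        freeze every live arc with both ends marked;
      end;
    end;
  end;
end;
```

**Lemma 8.** *If $Pk(2k-1)\le\binom n2-2$, then the answers to any sequence of at most $Pk$ searches are undecided. The three cost vectors can be chosen with entries of absolute value at most $8\cdot6^{P-1}$.*

**Proof.** Before each search, a live arc with $u\in\{1,2\}$ unmarked ends has reduced cost $(1-2u)\varepsilon$. Marking one of its ends raises this prescribed value by $2\varepsilon$. The accompanying change of potential raises its actual reduced cost by at most $2\varepsilon$. Resetting the cost therefore never lowers it. For the returned arc, each change of potential contributes exactly $2\varepsilon$, so that arc is frozen at the reported cost.

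At the start of a new phase, live arcs have reduced cost at most $-6\varepsilon$ in terms of the new $\varepsilon$. Resetting them to $-3\varepsilon$ again raises their costs. By Lemma 1, the current costs always agree with all answers.

Every frozen arc has reduced cost at least the current $\varepsilon$. Indeed, its reduced cost is $\varepsilon$ when it is frozen, and its ends do not move again in that phase. By induction it enters each later phase with reduced cost at least $6\varepsilon$, and loses at most $4\varepsilon$ during that phase.

Opposite arcs are frozen together. A phase marks at most $2k$ nodes, and so freezes the arcs of at most $k(2k-1)$ pairs. At least two pairs therefore remain live. All live arcs have reduced cost at most $-1$, so each can be raised to reduced cost either $-1$ or $1$. This gives $c^0,c^1,c^2$.

Finally, $|\pi(i)|\le2\sum_{p}6^{P-p}<2.4\cdot6^{P-1}$. Whenever a cost is set, its reduced cost has absolute value at most $3\cdot6^{P-1}$. The bound on the entries follows. □

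**Theorem 5.** *Let $n\ge4$, let $P$ be an integer with $1\le P\le n^2/9$, and let $C\ge6^{P+1}$. Every deterministic algorithm that uses searches to solve the minimum mean cycle problem, negative cycle detection or the assignment problem makes more than $n\sqrt P/6$ searches on some instance. In particular, it needs*
$$\Omega\big(n\min\{n,\ \sqrt{\log C}\}\big)$$
*searches. If $C\ge6^{\binom n2}$, it needs at least $\binom n2-1$.*

**Proof.** Put $k=\lfloor n/(3\sqrt P)\rfloor$, so that $k\ge n/(6\sqrt P)$. Then
$$Pk(2k-1)\le2n^2/9\le\tbinom n2-2,$$
and Lemmas 7 and 8 apply. For the last assertion, apply these lemmas with $k=1$ and $P=\binom n2-2$. □

A Bellman–Ford pass takes at most $n$ searches, and so does a run of Dijkstra's algorithm under any potentials. A deterministic algorithm that learns the costs only from such passes and runs therefore needs $\Omega(\min\{n,\sqrt{\log C}\})$ of them. Karp's algorithm uses $n$ passes. For $C\ge6^{\binom n2}$, this is optimal in that class to within a factor $2+o(1)$.

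### 4.2. Admissibility tests

An *admissibility test* specifies a threshold $w_e$ for each arc. The oracle returns an arc of its own choice with $c_e<w_e$, together with its cost, or reports that there is none. Cutting plane methods need no more than this. One search can answer a test, but the oracle's freedom of choice permits a stronger lower bound.

We adapt the shrinking box argument of Nemirovski and Yudin (1983) to a network, where each cut must use a new arc.

**Theorem 6.** *Let $n\ge8$, let $D$ be an integer with $1\le D\le n/4$, and let $C\ge n^{2D+3}$. Every deterministic algorithm that uses admissibility tests to solve one of the three problems of Theorem 5 makes more than $nD/4$ tests in the worst case. For $C\ge n^5$, this gives the bound*
$$\Omega\big(n\min\{n,\ \log C/\log n\}\big).$$

**Proof.** Suppose at most $nD/4\le n^2/16$ tests are made, and put $q=n^2$. For each node $i$ the adversary keeps an interval $[a_i,b_i]$ of possible potentials, initially $[0,q^{D+1}]$. It also keeps a step $\delta_i$, initially $q^D$. Whenever it freezes an arc $(i,j)$, it gives that arc the cost $b_i-a_j+1$. It answers a test by the first applicable rule.

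(i) If a frozen arc satisfies $c_e<w_e$, return it.

(ii) If a live arc satisfies $w_{ij}>a_i-b_j+\delta_i+\delta_j+1$, set $b_i:=a_i+\delta_i$ and $a_j:=b_j-\delta_j$. Freeze $(i,j)$ and return it; its cost is below $w_{ij}$. Divide $\delta_i$ and $\delta_j$ by $q$. If a node's step reaches $1$, freeze all live arcs at that node.

(iii) Otherwise answer "none", and remove a length $2\delta_i$ from both ends of every interval $[a_i,b_i]$.

An interval has length $q\delta_i$ when its step is set. Rule (iii) removes at most $n^2\delta_i/4$ before the step changes again, so the length is always at least $\delta_i$. Thus the intervals are nonempty and nested. Every frozen arc has positive reduced cost for all potentials in the final intervals.

Just after rule (iii), every live arc satisfies $w_{ij}\le a_i-b_j-1$. The right-hand side never decreases afterwards. So the answer "none" remains valid if the arc is frozen later. It also remains valid if the arc finally receives reduced cost $1$ or $-1$ under integer potentials chosen from the final intervals.

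At most $n/2$ nodes reach step $1$, since this takes $D$ divisions and a test makes at most two. The other nodes form at least $n(n-2)/8$ pairs. At most $n^2/16$ of these pairs have a frozen arc, so for $n\ge8$ at least two pairs have both arcs live. The answers are therefore undecided, with costs of absolute value at most $q^{D+1}+1\le C/2$. Lemma 7 completes the proof. □

The protocol of Cheng et al. (2026, Theorem 4.2) detects a negative cycle with $O(n\log(nC))$ admissibility tests, and $n^2$ tests read all the costs. For this problem and $C\ge n^5$, Theorem 6 is thus tight to within a factor $O(\log n)$.

For searches, the same upper bounds apply, but Theorem 5 meets them only when $\log C=\Omega(n^2)$. We have not determined the right order for smaller $C$. In particular, we do not know whether asking for a best arc, instead of any violated arc, lets a deterministic algorithm replace the factor $\log C$ of scaling by a smaller power of $\log C$.
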